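# Second-order mollified derivatives and differentiability almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order mollified derivatives of a locally integrable function on $\mathbb R^m$ are considered, with limits taken in cones $|y-x|<\alpha\epsilon$. The mollifiers are $C^2$ probability densities of arbitrary shapes, supported in balls of radius $\epsilon$, and consecutive radii have bounded ratios. We prove that the function is approximately twice differentiable at almost every point where these derivatives are bounded on one side in each coordinate direction. The condition on the radii is necessary. The main tool is a local Fatou theorem of Carleson type, with weak convergence, for all such mollifiers. For the standard mollifier, used at all radii, the conclusion is pointwise: almost everywhere, either the mollified Hessians converge or the mollified Laplacian is unbounded both above and below. This pointwise alternative fails for a generic smooth mollifier.

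**Keywords:** Mollifiers, Generalized second-order derivatives, Local Fatou theorem, Approximate differentiability, Hypoellipticity.

## 1 Introduction

In this paper we ask when the mollified derivatives of a nonsmooth function are derivatives of the function itself. Ermoliev, Norkin and Wets [7] differentiate a possibly discontinuous function $f$ by taking cluster values of the gradients of its averages $f_\epsilon=f*\psi_\epsilon$. Crespi, La Torre and Rocca [6] apply the same procedure to the Hessians $Hf_\epsilon$ and derive optimality conditions. They observe that their derivatives can be infinite, and warn that the outcome may depend on the mollifiers and on the sequence of radii ([6], Remarks 5 and 6). For $C^{1,1}$ functions, mollified Hessians can be compared with a generalized Hessian; see [6] and, recently, Lei, Pong, Yue, Zeng and Zhang [11] and Palaisti [12]. Here $f$ is only locally integrable, and bounds are assumed only in cones over a set which may have no interior.

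There are classical models for the answer. By the theorems of Denjoy, Young and Saks and of Ward (see [13]), a one-sided bound on difference quotients gives differentiability almost everywhere. Alexandrov [1] obtained second derivatives from convexity. The closest results concern the Poisson kernel. Calderón [3] proved that a harmonic function has nontangential limits at almost every point where it is nontangentially bounded, and Carleson [5] showed that a bound on one side is enough. Stein ([15], Chapter VIII) relates such limits to differentiability. Kemper [10] treated the heat equation, and Gundy and Kazarian [8] proved local convergence theorems for spline expansions. These arguments use a maximum principle or a refinement relation between scales, and a general family of mollifiers comes with neither.

We obtain the following results, which to our knowledge are new.

- For arbitrary compactly supported mollifiers whose radii have bounded gaps, Carleson's theorem holds with weak convergence in place of pointwise convergence (Theorem 3).
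- For such mollifiers of class $C^2$, one-sided bounds in the $m$ coordinate directions give approximate second-order differentiability almost everywhere. The limit of the mollified Hessians is then the approximate Hessian of $f$, so it does not depend on the mollifiers. The same holds at every order (Theorem 4).
- For the standard mollifier, used at all radii, Carleson's theorem holds pointwise (Theorem 5).
- The condition on the radii cannot be weakened (Theorem 6). Pointwise convergence fails for a generic smooth mollifier, and for the kernels $c(1-|y|^2)_+^\nu$ with integer $\nu\ge3$ and $m\ge2$ (Theorem 7).

Two observations drive the proofs. First, the convolution of the mollifiers of all finer scales satisfies an exact refinement relation and inherits one-sided bounds. Second, standard mollifications solve a hypoelliptic equation of fourth order. The other devices are known: infinite convolutions ([9], Section 1.3), the probabilistic approach to Fatou theorems (see Brelot and Doob [2]), and the splitting of a function into a regular part and a part vanishing on a closed set ([4], [15]).

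Section 2 contains definitions and quoted results. Sections 3 and 4 treat arbitrary mollifiers, and Section 5 the standard one. Section 6 gives the counterexamples. Section 7 applies the results to unconstrained optimization.

## 2 Preliminaries

We write $B(x,t)$ and $\bar B(x,t)$ for open and closed balls, $H$ for the Hessian, and $w^\pm=\max(\pm w,0)$.

**Definition 1** Let $I\subseteq(0,1]$ with $\inf I=0$. A *family of mollifiers* is a family $(\psi_\epsilon)_{\epsilon\in I}$ of probability densities on $\mathbb R^m$ such that $\psi_\epsilon$ vanishes outside $\bar B(0,\epsilon)$. The set $I$ has *bounded gaps* if, for some $q>1$, it meets $[t/q,t]$ for every $t\in(0,1]$.

For a decreasing sequence $I=\{\epsilon_n\}$, bounded gaps means $\inf\epsilon_{n+1}/\epsilon_n>0$. No relation between the shapes of different $\psi_\epsilon$ is assumed. We put $f_\epsilon=f*\psi_\epsilon$. Limits and bounds in $\epsilon$ always refer to $\epsilon\to0$ in $I$.

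**Example 1** A probability density $\psi$ supported in $\bar B(0,1)$ generates the family of its *dilations* $\psi_\epsilon(y)=\epsilon^{-m}\psi(y/\epsilon)$. The *standard mollifier* is $\psi(y)=c\exp(-1/(1-|y|^2))$ for $|y|<1$, extended by zero.

**Definition 2** The *cone* at $x$ of aperture $\alpha>0$ is $\{(y,\epsilon):\epsilon\in I,\ |y-x|<\alpha\epsilon\}$. For $f\in L^1_{loc}$ and $C^2$ mollifiers, the upper and lower second-order mollified derivatives in this cone are
$$\overline D^2_\alpha f(x;d)=\limsup_{\epsilon\to0}\sup_{|y-x|<\alpha\epsilon}d^\top Hf_\epsilon(y)d,\qquad \underline D^2_\alpha f(x;d)=\liminf_{\epsilon\to0}\inf_{|y-x|<\alpha\epsilon}d^\top Hf_\epsilon(y)d .$$

**Remark 1** In [6] the point $y$ tends to $x$ without restriction. If that upper derivative is less than $M$, then $\partial_d^2f\le M$, as a distribution, on a whole neighbourhood of $x$. The derivatives of Definition 2 lie between those of [6], so our one-sided hypotheses are weaker.

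**Definition 3** A family $(w_\epsilon)$ of locally integrable functions is *semibounded at $x$* if, for some $\alpha>0$ and at least one choice of sign,
$$\limsup_{\epsilon\to0}\ \epsilon^{-m}\int_{B(x,\alpha\epsilon)}w_\epsilon^\pm<\infty .$$

In particular, a family bounded above or below in some cone at $x$ is semibounded at $x$.

**Definition 4** A polynomial $P$ of degree at most $r$ is an *approximate Taylor polynomial of order $r$* of $f$ at $x$ if $f(y)-P(y)=o(|y-x|^r)$ as $y\to x$ in a set of density one at $x$. It is unique when it exists. For $r=2$ we then call $f$ *approximately twice differentiable* at $x$, with *approximate Hessian* $HP$.

The next lemma is the usual density argument for changing apertures.

**Lemma 1** *Let $(w_\epsilon)_{\epsilon\in I}$ be real functions. For almost every $x$:*

*i) the upper and lower limits of $w_\epsilon$ in a cone at $x$ do not depend on the aperture;*

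*ii) if the $w_\epsilon$ are nonnegative and locally integrable, and $\limsup\epsilon^{-m}\int_{B(x,\alpha\epsilon)}w_\epsilon$ is finite for one $\alpha$, then it is finite for all $\alpha$.*

**Proof:** If $x$ is a density point of a closed set $F$, then for every $\alpha$
$$\sup_{|y-x|\le\alpha t}\operatorname{dist}(y,F)=o(t)\qquad(t\to0).\tag{1}$$
For $j\in\mathbb N$ and $b\in\mathbb Q$ consider the closed sets
$$F_{j,b}=\{x: w_\epsilon\le b\text{ on }B(x,\epsilon/j)\text{ for all }\epsilon<1/j\},$$
$$F_j=\Big\{x:\int_{B(x,\epsilon/j)}w_\epsilon\le j\epsilon^m\text{ for all }\epsilon<1/j\Big\},$$
the latter in case ii). Discard the null set of points which belong to one of these sets without being a density point of it.

If the upper limit in some cone at $x$ is less than $b$, then $x$ lies in some $F_{j,b}$. By (1), the upper limit in every cone is at most $b$. The same argument for $-w_\epsilon$ completes i).

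In ii), $x$ lies in some $F_j$. Cover $B(x,\alpha\epsilon)$ by a bounded number of balls of radius $\epsilon/(2j)$ centred in it. By (1), for small $\epsilon$ each of them lies in a ball of radius $\epsilon/j$ centred in $F_j$. □

We shall use two classical theorems.

**Theorem 1** ([4]; see also [16], Chapter 3) *Let $g\in W^{r,2}(\mathbb R^m)$. For almost every $x$ there is a polynomial $P$ of degree at most $r$ with $\int_{B(x,t)}|g-P|=o(t^{m+r})$. Moreover, $g$ coincides with a $C^r$ function outside a set of arbitrarily small measure.*

**Theorem 2** ([9], Section 22.1; [14], Section 5) *Let $\mathcal Q$ be a differential operator with smooth coefficients on an open subset of a Euclidean space, with full symbol $p(z,\zeta)$. Assume that, locally uniformly in $z$ and for large $|\zeta|$,*
$$|p|\ge c>0,\qquad|\partial_\zeta^\beta\partial_z^\gamma p|\le C_{\beta\gamma}|p|\,|\zeta|^{-|\beta|/2}\quad\text{for all }\beta,\gamma .$$
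*Then every distribution $w$ with $\mathcal Qw=0$ is smooth.*

## 3 A local Fatou theorem for arbitrary mollifiers

**Theorem 3** *Let $(\psi_\epsilon)_{\epsilon\in I}$ be a family of mollifiers, where $I$ has bounded gaps. Let $T$ be a distribution such that every $u_\epsilon=T*\psi_\epsilon$ is locally integrable. At almost every point $x$ where $(u_\epsilon)$ is semibounded, the functions $z\mapsto u_\epsilon(x+\epsilon z)$ are bounded in $L^1_{loc}(\mathbb R^m)$, and there is $\ell(x)\in\mathbb R$ such that*
$$\int u_\epsilon(x+\epsilon z)\varphi(z)\,dz\to\ell(x)\int\varphi\qquad\text{for every }\varphi\in C_c(\mathbb R^m).\tag{2}$$
*Two such families of mollifiers give the same $\ell(x)$ at almost every point where both mollifications are semibounded.*

We first construct auxiliary kernels. For $k\ge0$ put $\rho_k=2^{-k}$ and choose $\epsilon_k\in I\cap[\rho_k/q,\rho_k]$. Fix a smooth radial probability density $\phi$ which is positive exactly on $B(0,4)$, and let $\phi_\rho$ denote its dilations. Let $\xi_0,\xi_1,\dots$ be independent random vectors with densities
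$$\kappa_k=\phi_{\rho_k}*\psi_{\epsilon_k},$$
and let $\Phi_k$ be the density of $S_k=\sum_{j\ge k}\xi_j$. Then $|\xi_k|\le5\rho_k$, $|S_k|\le10\rho_k$, and
$$\Phi_k=\kappa_k*\Phi_{k+1},\qquad|\partial^\beta\kappa_k|+|\partial^\beta\Phi_k|\le C_\beta\rho_k^{-m-|\beta|}.\tag{3}$$
We also have, with $c>0$ independent of $k$,
$$\kappa_k\ge c\rho_k^{-m}\ \text{ on }\bar B(0,2\rho_k),\qquad\Phi_k\ge c\rho_k^{-m}\ \text{ on }\bar B(0,\rho_k).\tag{4}$$
The first inequality is clear. For the second, let $\Theta=\phi_1*\phi_{1/2}*\phi_{1/4}*\cdots$. This continuous function is positive on $B(0,4)$, because $\phi_{1/2}*\phi_{1/4}*\cdots$ gives positive mass to every neighbourhood of $0$. Now $\Phi_k$ is the convolution of $\Theta_{\rho_k}$ with a probability measure on $\bar B(0,2\rho_k)$, and (4) follows.

**Proposition 1** *Under the assumptions of Theorem 3, put $v_k=T*\Phi_k$. At almost every point $x$ where $(u_\epsilon)$ is semibounded, $v_k(x+\rho_k\,\cdot)$ converges in $C^\infty_{loc}(\mathbb R^m)$ to a constant $\ell(x)$.*

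**Proof:** Replacing $T$ by $-T$ if necessary, we consider the points at which the means of $u_\epsilon^-$ are bounded. By Lemma 1, at almost all of them this holds for every aperture. We have
$$v_k=u_{\epsilon_k}*(\phi_{\rho_k}*\Phi_{k+1}),$$
and the kernel in parentheses is nonnegative, bounded by $C\rho_k^{-m}$ and supported in $\bar B(0,9\rho_k)$. Since $\rho_k\le q\epsilon_k$, almost every point considered belongs to one of the closed sets
$$F=\{x: v_k\ge-M\text{ on }\bar B(x,30\rho_k)\text{ for all }k\ge0\},\qquad M\in\mathbb N.$$
Fix a nonempty $F$ of this form.

*Convergence in measure.* Given $y\in\mathbb R^m$, put $X_0=y$ and $X_{k+1}=X_k-\xi_k$, so that $X_k=y-S_0+S_k$. By (3), $v_k=\kappa_k*v_{k+1}$. Hence $v_k(X_k)$ is a martingale.

Let $\tau$ be the first $k$ with $\operatorname{dist}(X_k,F)>10\rho_k$. If $1\le\tau<\infty$, then
$$\operatorname{dist}(X_\tau,F)\le15\rho_{\tau-1}=30\rho_\tau .$$
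So the martingale stopped at $\tau$ is either constant or bounded below by $-M$. It therefore has a finite limit almost surely.

On the event $y-S_0\in F$ we have $\tau=\infty$. Thus, for every $y$,
$$\mathbb P\big(y-S_0\in F\text{ and }v_k(y-S_0+S_k)\text{ has no finite limit}\big)=0 .$$
Integrate in $y$, apply Fubini's theorem and substitute $x=y-S_0$. It follows that, for almost every $x\in F$, the sequence $v_k(x+S_k)$ converges almost surely. Its limit is measurable with respect to the tail $\sigma$-field of $(\xi_k)$, so it is a constant $\ell(x)$ by Kolmogorov's zero-one law. By (4), $v_k(x+\rho_k\,\cdot)\to\ell(x)$ in measure on $B(0,1)$.

*Smooth convergence.* For large $k$ there is thus a point $y\in B(x,\rho_k)$ with $v_k(y)\le\ell(x)+1$. Since $v_{k+1}+M\ge0$ on the support of $\kappa_k(y-\cdot)$, (4) gives
$$\ell(x)+1+M\ge\int\kappa_k(y-z)\big(v_{k+1}(z)+M\big)dz\ge c\rho_k^{-m}\int_{B(x,\rho_k)}(v_{k+1}+M).$$
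So the means of $|v_k|$ are bounded for one aperture. By Lemma 1 ii), applied with the radii $\rho_k$, they are bounded for all apertures at almost every $x\in F$.

At such a point, $v_k=\kappa_k*v_{k+1}$ and (3) show that $v_k(x+\rho_k\,\cdot)$ is bounded in $C^\infty_{loc}$. Hence it converges to $\ell(x)$ uniformly on $B(0,1)$. By Lemma 1 i), for almost every $x\in F$ it converges uniformly on every ball, and therefore in $C^\infty_{loc}$. □

**Proof of Theorem 3:** We may assume that Proposition 1 holds at $x$ and that the means of $u_\epsilon^-$ are bounded for every aperture. Given $\epsilon$, let $k$ satisfy $\rho_{k+1}<\epsilon\le\rho_k$. For fixed $j\ge0$ and $R>0$, Proposition 1 gives
$$u_\epsilon*\Phi_{k+j}=v_{k+j}*\psi_\epsilon\to\ell(x)\quad\text{uniformly on }B(x,R\epsilon).\tag{5}$$
With $j=0$ this shows that $u_\epsilon^+*\Phi_k=u_\epsilon*\Phi_k+u_\epsilon^-*\Phi_k$ is bounded on $B(x,R\epsilon)$. By (4), the functions $U_\epsilon(z)=u_\epsilon(x+\epsilon z)-\ell(x)$ are bounded in $L^1_{loc}$.

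After rescaling, (5) says that $U_\epsilon*\theta\to0$ locally uniformly, where $\theta=\theta_{\epsilon,j}$ is a probability density supported in $\bar B(0,20\cdot2^{-j})$. Let $\omega$ be the modulus of continuity of $\varphi$. The $L^1_{loc}$ bound gives
$$\Big|\int(U_\epsilon-U_\epsilon*\theta)\varphi\Big|\le C\omega(20\cdot2^{-j}),$$
with $C$ independent of $j$. Letting $\epsilon\to0$ and then $j\to\infty$ proves (2).

Finally, let $\Phi'_k$ and $\ell'$ come from a second family. By Proposition 1, $T*\Phi_k*\Phi'_k(x)$ tends both to $\ell(x)$ and to $\ell'(x)$. □

## 4 Differentiability almost everywhere

We now pass from the mollified functions to $f$. The argument works at every order.

**Theorem 4** *Let $f\in L^1_{loc}(\mathbb R^m)$ and $r\ge1$. Let $(\psi_\epsilon)_{\epsilon\in I}$ be $C^r$ mollifiers, where $I$ has bounded gaps. Let the operators $A_i$ be either*

*a) $\partial_1^r,\dots,\partial_m^r$; or*

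*b) the single operator $\Delta$, provided that $r=2$ and the mollifiers are radial.*

*Let $E$ be the set of points at which every family $(A_if_\epsilon)$ is semibounded; the side may depend on $i$ and on the point. Then:*

*i) up to a null set, $E$ is covered by countably many compact sets on each of which $f$ coincides with a $C^r$ function;*

*ii) at almost every $x\in E$, $f$ has an approximate Taylor polynomial $P$ of order $r$, and*
$$V_\epsilon(z):=\epsilon^{-r}\big[(f-P)*\psi_\epsilon\big](x+\epsilon z)\to0\quad\text{in }\mathcal D'(\mathbb R^m).\tag{6}$$

We need to correct the moments of $\Phi_k$. Below, $\delta$ is the Dirac mass at $0$.

**Lemma 2** *There are an integer $N$ and kernels*
$$W_k=\sum_{|\gamma|\le N}c_{k\gamma}\rho_k^{|\gamma|}\partial^\gamma\Phi_k,$$
*with $c_{k0}=1$ and uniformly bounded coefficients, such that*
$$\delta-W_k=\sum_i\sum_{|\gamma|\le N}\rho_k^{r+|\gamma|}\,\partial^\gamma A_i\mu_{ki\gamma}.\tag{7}$$
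*Here the $\mu_{ki\gamma}$ are signed measures on $\bar B(0,10\rho_k)$ with uniformly bounded total variations.*

**Proof:** Rescale so that $\rho_k=1$, and omit $k$.

In case a), take $N=m(r-1)$. Let $\sum c_\gamma(i\xi)^\gamma$ be the Taylor polynomial of degree $N$ of $1/\widehat\Phi$ at $0$. Its coefficients $c_\gamma$ are real and bounded in terms of the moments of $\Phi$. The measure $\delta-W$ has bounded total variation by (3), and it annihilates polynomials of degree at most $N$. Taylor's formula with integral remainder therefore gives
$$\delta-W=\sum_{|\beta|=N+1}\partial^\beta\mu_\beta,$$
with measures $\mu_\beta$ as required. Every such $\beta$ has a component at least $r$, which proves (7).

In case b), $\Phi$ is radial, and we take $N=0$ and $W=\Phi$. The formula for the derivative of a spherical mean gives, for a test function $\varphi$,
$$\int\varphi\,\Phi-\varphi(0)=\int\Phi(z)\int_0^{|z|}\frac{s}{m|B(0,s)|}\Big(\int_{B(0,s)}\Delta\varphi\Big)\,ds\,dz .$$
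This is (7). □

**Proof of Theorem 4:** Put $G_k=f*W_k$. By (3), $G_k\to f$ at the Lebesgue points of $f$. Proposition 1, applied to each $T=A_if$, shows that almost all of $E$ is covered by the compact sets
$$F=\big\{|x|\le M:\ |\partial^\beta A_iG_k|\le M\rho_k^{-|\beta|}\text{ on }\bar B(x,30\rho_k)\text{ for all }k,\ i,\ |\beta|\le N+r\big\},$$
where $M\in\mathbb N$. Fix a nonempty $F$ and write $s(y)=\operatorname{dist}(y,F)$.

Since convolutions commute,
$$G_{k+1}-G_k=G_{k+1}*(\delta-W_k)-G_k*(\delta-W_{k+1}).$$
Inserting (7), we obtain
$$|\partial^\beta(G_{k+1}-G_k)|\le C\rho_k^{r-|\beta|}\quad\text{on }\{s\le\rho_k\},\qquad|\beta|\le r.\tag{8}$$

Choose smooth cutoffs $\chi_k$ supported in $\{s<2\rho_k\}$, equal to $1$ near $\{s\le\rho_k\}$, with $|\partial^\beta\chi_k|\le C_\beta\rho_k^{-|\beta|}$. Define
$$g_n=\chi_0G_0+\sum_{k<n}\chi_{k+1}(G_{k+1}-G_k).$$
By (8), $g_n$ converges uniformly to a compactly supported function $g$, and $|g-g_n|\le C\rho_n^r$. Locally, $g_n$ equals:

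- $G_n$, where $s\le\rho_n$;
- $G_k+\chi_{k+1}(G_{k+1}-G_k)$, where $\rho_{k+1}<s\le\rho_k$ and $k<n$;
- $\chi_0G_0$, where $s>1$.

By (8) and the definition of $F$, the functions $A_ig_n$ are uniformly bounded. Thus $A_ig\in L^\infty$. The symbols satisfy $\sum_i|A_i(\xi)|\ge c|\xi|^r$, so Plancherel's theorem gives $g\in W^{r,2}$. Also $g=\lim G_k=f$ almost everywhere on $F$. Theorem 1 now proves i).

For ii), let $x\in E\cap F$ be a density point of $F$ at which Theorem 1 gives a polynomial $P$ for $g$, and at which Theorem 3 holds for every $A_if$. Then $P$ is the approximate Taylor polynomial of $f$ at $x$. Since $A_iP$ is constant, $A_iV_\epsilon$ is bounded in $L^1_{loc}$.

Fix $j\ge0$. Given $\epsilon$, let $\rho_{k+1}<\epsilon\le\rho_k$ and $n=k+j$. Write
$$(f-P)*\psi_\epsilon=(f-P)*\psi_\epsilon*(\delta-W_n)+(G_n-P*W_n)*\psi_\epsilon .$$
Let $\varphi$ be a test function. By (7) and the bound on $A_iV_\epsilon$, the first term contributes at most $C_\varphi2^{-jr}$ to $|\int V_\epsilon\varphi|$.

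For the second term, (7) gives $|P-P*W_n|\le C\rho_n^r$. By (1), for fixed $R$ and small $\epsilon$ we have $s\le\rho_n$ on $B(x,R\epsilon)$, so $G_n=g_n$ there. Hence
$$\epsilon^{-m-r}\int_{B(x,R\epsilon)}|G_n-P*W_n|\le C_R2^{-jr}+o(1).$$
Altogether $\limsup|\int V_\epsilon\varphi|\le C2^{-jr}$, with $C$ independent of $j$. This proves (6). □

**Corollary 1** *Let $f\in L^1_{loc}$, let the mollifiers be of class $C^2$, and let $I$ have bounded gaps. Consider the points $x$ such that, for each coordinate vector $e_i$ and some aperture,*
$$\overline D^2_\alpha f(x;e_i)<+\infty\quad\text{or}\quad\underline D^2_\alpha f(x;e_i)>-\infty .$$
*At almost every such point $f$ is approximately twice differentiable, and its approximate Hessian $H_x$ satisfies*
$$\underline D^2_\alpha f(x;d)\le d^\top H_xd\le\overline D^2_\alpha f(x;d)\qquad\text{for all }d\in\mathbb R^m,\ \alpha>0 .$$

**Proof:** By (6), $Hf_\epsilon(x+\epsilon\,\cdot)\to H_x$ in $\mathcal D'$. Test against a smooth probability density supported in $B(0,\alpha)$. □

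## 5 The standard mollifier

In this section $\psi$ is the standard mollifier and $I=(0,1]$. Weak convergence will be improved by means of a differential equation. Consider the Euler–Poisson–Darboux operator
$$\mathcal L=\partial_t^2+\frac{m+1}{t}\partial_t-\Delta_y\qquad\text{on }\mathbb R^m\times(0,\infty).$$

**Proposition 2** *For every distribution $T$, the function $u(y,t)=T*\psi_t(y)$ satisfies*
$$\mathcal Qu:=\mathcal L^2u-\frac2t\,\partial_t\Delta_yu=0.\tag{9}$$
*A sequence of solutions of (9) which tends to $0$ in $\mathcal D'$ tends to $0$ in $C^\infty_{loc}$.*

**Proof:** On all of $\mathbb R^m$ we have $(1-|y|^2)^2\partial_j\psi=-2y_j\psi$. Write $\widehat\psi(\xi)=G(s)$ with $s=|\xi|$. Taking Fourier transforms,
$$(1+\Delta_\xi)^2(\xi_jG)=-2\xi_jG'(s)/s .$$
Now $\Delta_\xi(\xi_jG)=\xi_j\,\mathcal BG$, where $\mathcal B=\partial_s^2+(m+1)s^{-1}\partial_s$. Hence $(1+\mathcal B)^2G=-2G'/s$. For $\widehat{\psi_t}(\xi)=G(t|\xi|)$ this becomes
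$$\Big(\partial_t^2+\frac{m+1}t\partial_t+|\xi|^2\Big)^2\widehat{\psi_t}=-\frac2t|\xi|^2\,\partial_t\widehat{\psi_t}.$$
So $\psi_t(y)$ solves (9), and so does its convolution with $T$.

We next check the hypotheses of Theorem 2. Put
$$\zeta=(\xi,\tau),\qquad\sigma=|\xi|^2-\tau^2,\qquad\Omega=\sigma^2+|\zeta|^3 .$$
The full symbol of $\mathcal Q$ is
$$p=\sigma^2+\frac{2i}t\tau|\xi|^2+\frac{2i(m+1)}t\tau\sigma+p_2,$$
where $p_2$ has degree at most $2$ in $\zeta$ and coefficients smooth in $t$.

Let $t$ range over a compact subset of $(0,\infty)$, and let $|\zeta|\ge1$. Either $|\sigma|\ge|\zeta|^2/2$, or both $|\tau|$ and $|\xi|$ are at least $|\zeta|/2$. In both cases the sum of the first two terms of $p$ has modulus at least $c\Omega$. The remaining terms, and the first derivatives of $p$ in $\zeta$, are bounded by
$$C(|\sigma||\zeta|+|\zeta|^2)\le C'\Omega|\zeta|^{-1/2}.$$
Derivatives of order $n\ge2$ in $\zeta$ are bounded by $C|\zeta|^{4-n}\le C\Omega|\zeta|^{-n/2}$. Differentiation in $t$ preserves these upper bounds, as well as $|p|\le C\Omega$. Thus $|p|\ge c\Omega/2$ for large $|\zeta|$, and Theorem 2 applies.

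Finally, a sequence tending to $0$ in $\mathcal D'$ tends to $0$, on any relatively compact open set, in a local Sobolev space of some negative order. The solutions of (9) form a closed subspace of that space, consisting of smooth functions. By the closed graph theorem, its inclusion in $C^\infty$ is continuous. □

**Theorem 5** *Let $\psi$ be the standard mollifier and $I=(0,1]$.*

*i) Let $T$ be a distribution. At almost every $x$, either $T*\psi_\epsilon$ has a finite limit in every cone at $x$, or it is unbounded above and below in every cone at $x$. In particular, for $f\in L^1_{loc}$ and a fixed direction $d$, almost everywhere either*
$$\underline D^2_\alpha f(x;d)=\overline D^2_\alpha f(x;d)\in\mathbb R\quad\text{for all }\alpha,$$
*or these derivatives equal $-\infty$ and $+\infty$, respectively, for all $\alpha$.*

*ii) Let $f\in L^1_{loc}$. At almost every $x$, either $\Delta f_\epsilon$ is unbounded above and below in every cone at $x$, or $f$ is approximately twice differentiable at $x$ and (6), with $r=2$, holds in $C^\infty_{loc}$. In the second case $Hf_\epsilon$ converges in every cone to the approximate Hessian.*

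**Proof:** i) At almost every point with a one-sided bound in some cone, Theorem 3 gives $U_\epsilon\to0$ in $\mathcal D'$, where $U_\epsilon(z)=T*\psi_\epsilon(x+\epsilon z)-\ell(x)$. The function
$$w_\epsilon(z,t)=T*\psi_{\epsilon t}(x+\epsilon z)-\ell(x)=U_{\epsilon t}(z/t)$$
is the mollification of a rescaled distribution, so it solves (9).

Convergence of a sequence of distributions is uniform on compact sets of test functions. Hence $w_\epsilon\to0$ in $\mathcal D'(\mathbb R^m\times(0,\infty))$. By Proposition 2, $w_\epsilon\to0$ in $C^\infty_{loc}$. Taking $t=1$ gives convergence in every cone. The last assertion is the case $T=\partial_d^2f$.

ii) Use Theorem 4 b), and repeat the argument with $w_\epsilon(z,t)=t^2V_{\epsilon t}(z/t)$. □

## 6 Dependence on the radii and on the mollifier

In this section the mollifiers are dilations of a single $\psi\in C^2$. We first show that bounded gaps is the exact condition on the radii in Corollary 1.

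**Theorem 6** *If $I$ does not have bounded gaps, there is $f\in C^1(\mathbb R^m)$ which is nowhere approximately twice differentiable, although at almost every point $Hf_\epsilon$, $\epsilon\in I$, converges in every cone.*

**Proof:** For every $R>1$ there are arbitrarily small $p$ with $I\cap[p/R,pR]=\emptyset$. Let $h$ be the indicator function of $[0,\frac12)+\mathbb Z$. For $j\ge3$ let $h_j:\mathbb R\to[0,1]$ be smooth, $1$-periodic, and equal to $h$ outside the $2^{-j}$-neighbourhood of $\frac12\mathbb Z$. Put
$$f=\sum_{j\ge3}f^j,\qquad f^j(y)=a_jp_j^2\,h_j(y_1/p_j).$$
Starting from $p_2=1$, choose successively:

- $a_j\ge j\big(1+\sum_{i<j}\|Hf^i\|_\infty\big)$;
- $R_j\ge2^j$ with $a_jR_j^{-2}\le2^{-j}$;
- $p_j<p_{j-1}/2$ with $I\cap[p_j/R_j,p_jR_j]=\emptyset$ and $\|f^j\|_{C^1}\le2^{-j}p_{j-1}^2$.

Then $f\in C^1$. If $\epsilon>p_jR_j$, then $\|Hf^j_\epsilon\|_\infty\le Ca_jp_j^2\epsilon^{-2}\le C2^{-j}$.

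By the Borel–Cantelli lemma, almost every $x$ satisfies $\operatorname{dist}(x_1/p_j,\frac12\mathbb Z)>j2^{-j}$ for all large $j$. In a fixed cone at such a point, $Hf^j_\epsilon=0$ when $j$ is large and $\epsilon<p_j/R_j$. So $\sum_jHf^j_\epsilon$ converges uniformly in the cone. Each term has a limit at $x$, and hence so does the sum.

Now let $x$ be arbitrary. By the choice of the constants, uniformly for $|z|\le1$,
$$\frac{f(x+p_jz)}{a_jp_j^2}=(\text{an affine function of }z)+h_j(x_1/p_j+z_1)+o(1).$$
If $f$ were approximately twice differentiable at $x$, the left side would differ from an affine function by a term tending to $0$ in measure. Along a subsequence, affine functions would then converge in measure on $B(0,1)$ to a translate of $h(z_1)$. This is impossible. □

Next we show that the convergence in Theorem 3 cannot be made pointwise in general. Let $\mathcal M$ be the set of smooth probability densities supported in $\bar B(0,1)$. With the $C^\infty$ topology it is completely metrizable.

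**Theorem 7** *Let $I=(0,1]$. There is a dense $G_\delta$ subset $\mathcal G$ of $\mathcal M$ with the following property. Assume that either*

*a) $\psi\in\mathcal G$; or*

*b) $m\ge2$ and $\psi(y)=c(1-|y|^2)_+^\nu$ with an integer $\nu\ge3$.*

*Then there is $f\in C^1(\mathbb R^m)$ such that, at almost every point, $Hf_\epsilon$ is bounded in every cone and converges in none.*

**Proof:** Write $M_g(t)=\sup_y\|H(g*\psi_t)(y)\|$. We first construct $f$, assuming that for every integer $K\ge3$
$$\text{there is }g\in C_c^\infty(B(0,1))\text{ with }M_g(2K)>\max_{1\le t\le K}M_g(t).\tag{10}$$

*Construction of $f$.* For $j\ge2$ take $K=2^j$, and let $\Gamma_j$ be the sum of the translates of $g$ by $5K\mathbb Z^m$. For $t\le2K$ the mollified translates have disjoint supports, so $M_{\Gamma_j}(t)=M_g(t)$. Also $M_{\Gamma_j}(t)=O(t^{-2})$. Hence the continuous function $M_{\Gamma_j}$ attains its maximum over $[1,\infty)$ at some $t_j>2^j$.

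Normalize $\Gamma_j$ so that this maximum is $1$. Choose $R_j>t_j$ with $M_{\Gamma_j}\le2^{-j}$ on $[R_j,\infty)$. Put
$$f=\sum_{j\ge2}f^j,\qquad f^j(y)=p_j^2\,\Gamma_j(y/p_j),$$
where $p_1=1$, and the $p_j$ decrease so fast that $p_jR_j<p_{j-1}$ and the series converges in $C^1$.

The function $f^j$ is supported within distance $p_j$ of the lattice $\Lambda_j=5\cdot2^jp_j\mathbb Z^m$. By the Borel–Cantelli lemma, almost every $x$ satisfies $\operatorname{dist}(x,\Lambda_j)>jp_j$ for all large $j$. Fix such a point and a cone at it. There is $j_0$ such that $Hf^i_\epsilon=0$ in the cone whenever $i\ge j_0$ and $\epsilon\le p_i$. For $p_j\le\epsilon<p_{j-1}$, the terms with $i>j$ contribute at most $2^{-j}$. So in the cone, for these $\epsilon$ and as $j\to\infty$,
$$Hf_\epsilon(y)=\sum_{i<j_0}Hf^i(x)+Hf^j_\epsilon(y)+o(1).$$

The middle term has norm at most $1$, which proves boundedness. For $\epsilon=p_jR_j$ its norm is at most $2^{-j}$. For $\epsilon=p_jt_j$ its norm equals $1$ on a translate of $\Lambda_j$, and this translate meets $B(x,3\sqrt m\,\epsilon)$. Thus there is no limit in the cone of aperture $3\sqrt m$. By Lemma 1 i), applied to the entries of $Hf_\epsilon$, at almost every point there is no limit in any cone.

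It remains to prove (10). Fix a nonnegative $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)>0$.

*Case a).* For each $K$, condition (10) defines an open subset of $\mathcal M$. By Baire's theorem it suffices to show that this subset is dense. Given $\psi^0\in\mathcal M$ and $n\ge1$, put
$$\psi(y)=c_\lambda\psi^0(y)\big(1+\lambda^{-n}\cos(2K\lambda y_1)\big),\qquad g(y)=\chi(y)\cos(\lambda y_1),$$
where $c_\lambda$ normalizes the integral. As $\lambda\to\infty$, $\psi\to\psi^0$ in $C^{n-1}$.

For $1\le t\le K$, the frequencies in the integral defining $g*\psi_t$ are $\pm\lambda$ and $\pm\lambda(1\pm2K/t)$. All have modulus at least $\lambda$. Integration by parts shows that $\max_{[1,K]}M_g$ decays faster than every power of $\lambda$. For $t=2K$ one frequency vanishes, and
$$\partial_1^2(g*\psi_t)(y)=-\tfrac12c_\lambda\lambda^{2-n}\big[\cos(\lambda y_1)\,(\chi*\psi_t^0)(y)+O(\lambda^{-1})\big].$$
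So (10) holds for large $\lambda$. Since $n$ is arbitrary, density follows.

*Case b).* Choose $y_0$ with $|y_0|=2K$ and put $\vartheta(z)=|z-y_0|$. For $|\beta|=2$ consider
$$J_\beta(y,t)=\int\chi(z)e^{i\lambda\vartheta(z)}\,\partial^\beta\psi_t(y-z)\,dz .$$
The last factor is a polynomial on $B(y,t)$ which vanishes to order at least $\nu-2$ on the boundary. Integrate by parts $\nu$ times along $\nabla\vartheta$. Locally uniformly in $(y,t)$ we get
$$J_\beta(y,t)=(i\lambda)^{1-\nu}\int_{\partial B(y,t)}b\,e^{i\lambda\vartheta}\,dS+O(\lambda^{-\nu}),$$
where the amplitude $b$ is smooth in all variables and independent of $\lambda$.

For $1\le t\le K$, only points with $|y|\le K+1$ matter, so $y$ stays away from $y_0$. On $\partial B(y,t)$ the phase $\vartheta$ can then be stationary only at the two points of the line through $y$ and $y_0$. Since $m\ge2$, small caps around these points have small area. Integrating by parts outside the caps shows that the surface integral tends to $0$ uniformly. Thus $J_\beta=o(\lambda^{1-\nu})$ in this range.

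For $(y,t)=(y_0,2K)$ the phase is constant on the sphere, and the sphere passes through $0$. The amplitude corresponding to the Laplacian is a nonzero constant times $\chi$. The corresponding integral therefore has modulus at least $c\lambda^{1-\nu}$. Hence (10) holds for $g=\chi\cos(\lambda\vartheta+\theta)$, with $\lambda$ large and a suitable constant $\theta$. □

**Remark 2** The function of Theorem 7 satisfies the hypothesis of Corollary 1 almost everywhere. Yet at almost no point is there a quadratic polynomial $P$ with $\int_{B(x,t)}|f-P|=o(t^{m+2})$, since this would force $Hf_\epsilon\to HP$ in every cone. So approximate differentiability in Corollary 1 cannot be replaced by pointwise differentiability or by differentiability in mean, even for $C^1$ functions.

**Remark 3** We have not characterized the mollifiers for which Theorem 5 holds. Our results also leave out limits along the axis $y=x$ alone, and kernels with unbounded support.

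## 7 Unconstrained optimization

Let $f\in L^1_{loc}(\mathbb R^m)$, let $\psi$ be the standard mollifier, and let $I=(0,1]$. For $v\in\mathbb R^m$ consider the problem
$$P_v)\qquad\min_{x\in\mathbb R^m}\ f(x)-v^\top x .$$

**Definition 5** A point $x$ is a *calm stationary point* of $P_v)$ if $\nabla f_\epsilon(x)=v+O(\epsilon)$ and $Hf_\epsilon$ is bounded in some cone at $x$.

If $f\in C^{1,1}$, every stationary point is calm. The second-order necessary conditions of [6] involve upper derivatives, while the sufficient ones involve lower derivatives. For almost every $v$, the corresponding tests in cones agree at all calm stationary points.

**Theorem 8** *For almost every $v$, the following holds at every calm stationary point $x$ of $P_v)$ and for every $\alpha>0$. The Hessians $Hf_\epsilon$ converge in every cone at $x$ to an invertible matrix. For small $\epsilon$, the function $f_\epsilon(y)-v^\top y$ has exactly one stationary point $x_\epsilon$ in $B(x,\alpha\epsilon)$, and $x_\epsilon-x=o(\epsilon)$. Moreover, the following are equivalent:*

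*i) $\overline D^2_\alpha f(x;d)\ge0$ for all $d$;*

*ii) $\underline D^2_\alpha f(x;d)>0$ for all $d\ne0$;*

*iii) $x$ minimizes $f(y)-v^\top y$ on a set of density one at $x$;*

*iv) for all small $\epsilon$, $x_\epsilon$ is a strict local minimizer of $f_\epsilon(y)-v^\top y$.*

**Proof:** If $x$ is a calm stationary point of $P_v)$, then $(x,v)$ belongs to one of the closed sets
$$Z_j=\{(x,v):|\nabla f_\epsilon-v|\le j\epsilon\text{ on }B(x,\epsilon/j)\text{ for all }\epsilon<1/j\}.$$
On $Z_j$ the vector $v$ is determined by $x$. For two pairs in $Z_j$ with $0<|x-x'|<1/(2j^2)$, the choice $\epsilon=2j|x-x'|$ gives $|v-v'|\le4j^2|x-x'|$. So all calm stationary pairs lie on the graphs of countably many Lipschitz maps $Y:\mathbb R^m\to\mathbb R^m$.

Fix $Y$, and let $X$ be the set of points $x$ which are calm stationary for $v=Y(x)$. By Theorem 5 ii), at almost every $x\in X$ there is an approximate Taylor polynomial $P$ of order two, with Hessian $H_x$, such that $\nabla P(x)=Y(x)$ and
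$$\epsilon^{-1}\big(\nabla f_\epsilon(x+\epsilon z)-Y(x)\big)\to H_xz\quad\text{in }C^1_{loc}.\tag{11}$$

By Theorem 4 i), almost all of $X$ is covered by countably many compact sets on each of which $f$ equals a $C^2$ function $g$. At density points of such a set, $P$ is the Taylor polynomial of $g$. Therefore $Y=\nabla g$ almost everywhere on its intersection with $X$. It follows that $P(x)=f(x)$ and $DY(x)=H_x$ almost everywhere on $X$.

A Lipschitz map sends null sets to null sets and, by the area formula, also sends $\{\det DY=0\}$ to a null set. Hence, for almost every $v$, every calm stationary point satisfies $P(x)=f(x)$ and (11), with $H_x$ invertible.

The assertions on $Hf_\epsilon$ and $x_\epsilon$ follow from (11). Since $H_x$ is invertible, each of i)–iv) holds exactly when $H_x$ is positive definite. □
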